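# A Markovian Wasserstein–Fisher–Rao Metric on Graphs with Optimal, Mesh-Independent Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population dynamics on finitely many cell types is described by transition rates and growth rates. We introduce a convex least-action principle for these rates, which uses only the edge lengths of a graph and defines a geodesic metric on nonnegative measures. On every finite connected graph, this metric differs from the static Wasserstein–Fisher–Rao (WFR) distance by at most $Ch\sqrt M$, where $h$ is the longest edge length, $M$ is the total mass and $C$ is an absolute constant. Nothing is assumed about dimension, degree, isotropy or regularity of the measures, and no length metric achieves a better order. The cell fates generated by the Markov dynamics are also nearly optimal. Consequently, on every compact geodesic space, the optimal discrete flows converge along subsequences to continuous WFR geodesics. All constants are uniform in the growth penalty, so the comparison also covers the quadratic Wasserstein distance.

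## 1. Introduction

Single-cell experiments record a population at a few times, and the cells are commonly grouped into finitely many types. The abundances $p_t(x)$ of the types $x\in\mathcal X$ are then modeled by

$$\partial_tp_t(x)=\sum_{y\ne x}\big[p_t(y)q_t(y,x)-p_t(x)q_t(x,y)\big]+p_t(x)g_t(x),\tag{1.1}$$

with transition rates $q_t$ and growth rates $g_t$. Snapshots do not determine these rates. In a continuous state space, the analogous ambiguity is resolved by the WFR least-action principle [1, 2, 14, 18]. A discrete counterpart should select $(q,g)$ by minimizing an action, should be insensitive to the resolution of the types, and should recover continuous WFR flows under refinement.

Ying, Wang, Zhou and Zhang [24] construct a discrete dynamic WFR problem that agrees with the static one and is stable under state aggregation. Their action is carried by endpoint-conditioned paths, and Markov rates are extracted afterwards. They leave open the connection with WFR flows in continuous spaces. Such a connection requires a different dynamics, because their flow between two Dirac masses stays on the two endpoints, however many states lie between them.

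Markovian transport metrics on graphs were introduced by Maas [20], Mielke [21] and Chow, Huang, Li and Zhou [3]. They converge to the Wasserstein distance on uniform periodic grids [5] and on suitable random geometric graphs [4]. Gladbach, Kopfer and Maas [7] showed that on general meshes convergence can fail without an isotropy condition. On periodic and stationary graphs, the limits of such actions are given by homogenization formulas [6, 8]. Lavenant [16] gave general sufficient conditions for convergence. For arbitrary measures, the best rate we know in the literature is the $O(\sqrt h)$ error in the cost obtained by Ishida and Lavenant [11] on uniform grids. An exact dynamic formula on graphs is available for the 1-Wasserstein distance [22].

We propose to charge each state for the square of the total traffic through it, with incoming and outgoing traffic weighted equally. We prove three results about this action. First, the resulting metric is within $Ch\sqrt M$ of static WFR on every graph, which is the optimal order (Theorem 2.3 and Proposition 2.4). Second, the semi-coupling generated by the Markov chain is nearly optimal (Theorem 4.1). Third, distances, flows and fates have the correct continuum limits (Theorem 5.2). For an arbitrary $\varepsilon$-dense set of states in a convex Euclidean domain, the error in the distance is $O(\varepsilon^{2/3})$, with a dimension-free constant.

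Several ingredients have precedents. The closest action we know is that of Solomon et al. [23], which squares each edge flux separately. Hillion and Johnson [10] study a Benamou–Brenier problem on $\mathbb Z$ with averaged densities. The inequality dual to our action has the form of a Hajłasz gradient inequality [9]. Our proofs use the cone geometry and Hopf–Lax formula of Liero, Mielke and Savaré [18], trapezoidal averages as in the box scheme [12], an averaging of perturbed solutions in the spirit of Krylov [15], and forward and backward martingales in the spirit of Lyons and Zheng [19].

Section 2 defines the metric and states the main theorem, which is proved in Section 3. Section 4 treats cell fates. Section 5 treats aggregation and the continuum limit, and Section 6 concludes. Auxiliary proofs are collected in Appendix A.

## 2. Markovian Wasserstein–Fisher–Rao distance

We write $|\rho|$ for total mass and $\mathbf 1_x$ for the unit mass at $x$. The letter $C$ denotes absolute constants.

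### 2.1. Static WFR

Let $(\Omega,d)$ be a compact metric space and let $\delta>0$. A *semi-coupling* of $\rho,\eta\in\mathcal M_+(\Omega)$ is a pair $a,b\in\mathcal M_+(\Omega^2)$ such that $a$ has first marginal $\rho$ and $b$ has second marginal $\eta$. With $\theta=\frac d{2\delta}\wedge\frac\pi2$, and densities taken with respect to any dominating measure, set

$$\mathrm{Cost}(a,b)=4\delta^2\int_{\Omega^2}\big|\sqrt a-\sqrt b\,e^{\mathrm i\theta}\big|^2,\qquad \mathrm{WFR}^2(\rho,\eta)=\min_{(a,b)}\mathrm{Cost}(a,b).\tag{2.1}$$

We use the following facts from [2, 18]. The cost is narrowly lower semicontinuous, and WFR is a metric inducing narrow convergence. For $\delta=\frac12$,

$$\mathrm{WFR}^2(\rho,\eta)=\sup\Big\{\int\varphi_1\,d\eta-\int\varphi_0\,d\rho\Big\},\tag{2.2}$$

where the supremum runs over continuous $\varphi_0>-1$ and $\varphi_1<1$ satisfying $(1+\varphi_0(x))(1-\varphi_1(y))\ge\cos^2\theta(x,y)$. On convex Euclidean domains, $\mathrm{WFR}^2$ is the least value of $\iint(|v|^2+\delta^2g^2)\,d\mu_t\,dt$ subject to $\partial_t\mu+\nabla\cdot(\mu v)=g\mu$ and the endpoint conditions.

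Rotating the shorter of two planar vectors shows that

$$\big|\sqrt a-\sqrt b\,e^{\mathrm i\theta'}\big|\le\big|\sqrt a-\sqrt b\,e^{\mathrm i\theta}\big|+\sqrt{a\wedge b}\;|\theta-\theta'|.$$

Hence, by Minkowski's inequality, if $|d-d'|\le\kappa$ then

$$\big|\mathrm{Cost}_d(a,b)^{1/2}-\mathrm{Cost}_{d'}(a,b)^{1/2}\big|\le\kappa\sqrt{|\rho|\wedge|\eta|}.\tag{2.3}$$

Here $d'$ may be any nonnegative function.

### 2.2. Dynamic WFR with Markov rates

Let $\mathcal G$ be a finite connected undirected graph with vertex set $\mathcal X$ and edge lengths $0<\ell_{xy}\le h$. Let $d_{\mathcal G}$ be its path metric, and let $\mathrm{WFR}_{\mathcal G}$ be (2.1) for this metric. When $d_{\mathcal G}<\pi\delta$, this is the static distance of [24] with ground cost $d_{\mathcal G}^2$.

**Definition 2.1 (Markovian WFR on a graph).** A *flow* on a time interval consists of masses $p_t(x)\ge0$, integrable fluxes $J_t(x,y)\ge0$ on oriented edges, and integrable sources $R_t(x)\in\mathbb R$, such that $p$ is absolutely continuous and

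$$\partial_tp_t(x)=\sum_y\big[J_t(y,x)-J_t(x,y)\big]+R_t(x).\tag{2.4}$$

Its *traffic* and *Lagrangian* are

$$S_t(x)=\frac12\sum_y\ell_{xy}\big[J_t(x,y)+J_t(y,x)\big],\qquad L_t=\sum_x\frac{S_t(x)^2+\delta^2R_t(x)^2}{p_t(x)},$$

with $0/0=0$ and $c/0=\infty$ for $c>0$. Define

$$\mathcal D_{\mathcal G}^2(\rho,\eta)=\inf\Big\{\int_0^1L_t\,dt:\ p_0=\rho,\ p_1=\eta\Big\}.\tag{2.5}$$

The Lagrangian is convex and one-homogeneous in $(p,J,R)$. Thus (2.5) is a convex problem, and the action is subadditive under sums of flows.

If the action is finite, then $J_t(x,\cdot)$ and $R_t(x)$ vanish for almost every $t$ with $p_t(x)=0$. The flow therefore solves (1.1) with $q=J/p$ and $g=R/p$. The ratio $S/p$ is the average of the mean speeds of the chain and of its time reversal.

**Proposition 2.2 (Existence and metric property).** *Let $M=|\rho|+|\eta|$.*

1. *A flow on any interval with $\int\sqrt{L_t}\,dt<\Lambda$ can be reparametrized on $[0,1]$ so that $L_t\le\Lambda^2$ almost everywhere.*
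2. *The infimum in (2.5) is attained. Every minimizer satisfies $L_t=\mathcal D_{\mathcal G}^2(\rho,\eta)$ almost everywhere and $|p_t|\le4M$.*
3. *$\mathcal D_{\mathcal G}$ is a metric on $\mathcal M_+(\mathcal X)$, and minimizers are constant-speed geodesics.*

*Proof.* See Appendix A.1. ∎

### 2.3. Static-dynamic comparison

**Theorem 2.3 (Static-dynamic equivalence up to one edge length).** *There is an absolute constant $C$ such that, for every graph $\mathcal G$ as above, every $\delta>0$ and all $\rho,\eta\in\mathcal M_+(\mathcal X)$,*

$$\big|\mathcal D_{\mathcal G}(\rho,\eta)-\mathrm{WFR}_{\mathcal G}(\rho,\eta)\big|\le C\,h\,\sqrt{|\rho|+|\eta|}.\tag{2.6}$$

The order in (2.6) cannot be improved by any other length metric.

**Proposition 2.4 (Optimality).** *Suppose that $\mathcal G$ has at least one edge and that all its edges have length $h\le\delta$. Then no length metric on $\mathcal M_+(\mathcal X)$ satisfies (2.6) with $C=1/20$.*

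*Proof.* See Appendix A.2. ∎

**Remark 2.5 (Balanced limit).** Let $|\rho|=|\eta|$. As $\delta\to\infty$, $\mathrm{WFR}_{\mathcal G}$ tends to the Wasserstein distance $\mathcal W_2$ [18]. By (2.6), the minimal actions stay bounded, so the sources of minimizers tend to zero in $L^2$. The compactness argument of Appendix A.1 then shows that (2.5) tends to the same problem with $R=0$. This balanced metric is therefore within $Ch$ of $\mathcal W_2$ on probability measures.

**Remark 2.6 (The role of incoming traffic).** If $S(x)$ is replaced by the outgoing traffic $\sum_y\ell_{xy}J(x,y)$, the balanced estimate fails. Between the ends of a path with $n$ edges of length $h$, the error is at least $\frac14h\log n$. See Appendix A.3.

## 3. From static to dynamic and back

Dividing all lengths by $2\delta$ reduces the theorem to $\delta=\frac12$, which we assume in this section.

Both inequalities are proved by smoothing at a spatial width $w\ge h$. Changing the width costs the square of its derivative. Because the traffic is symmetric, the discretization costs only $(h/w)^4$. For a width that grows like the cube root of the distance to the endpoints, both errors are integrable.

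We use the even probability density

$$k(s)=\frac1{2\pi\cosh(s/2)},\qquad\text{for which}\qquad|k'|\le k,\quad|k''|\le k,\quad\int s^2k=\pi^2.$$

Its distribution function $K$ satisfies $K(-s)\le Ce^{-s/2}$. On an interval of length $\lambda\le1$, the values of $k$ differ by a factor of at most $e$. The error of the trapezoidal rule thus satisfies

$$\Big|\frac\lambda2\big[k(s-\lambda)+k(s)\big]-\int_{s-\lambda}^sk\Big|\le\frac{\lambda^3}4\min_{[s-\lambda,s]}k.\tag{3.1}$$

### 3.1. Travelling pulses

**Lemma 3.1 (Travelling pulse on a graph).** *There is an absolute constant $C_0$ such that, for all $x,y\in\mathcal X$, some flow with $R=0$ joins $\mathbf 1_x$ to $\mathbf 1_y$ and has $\int\sqrt L<d_{\mathcal G}(x,y)+C_0h$.*

*Proof.* Assume $x\neq y$. Let $x_0,\dots,x_n$ be a shortest path, with arclength coordinates $0=z_0<\dots<z_n=d$ and edge lengths $\ell_i=z_i-z_{i-1}$. The flow is parametrized by $\xi\in\mathbb R$, and primes denote derivatives in $\xi$. Set

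$$r=\big(\xi\wedge(d-\xi)\big)_+,\qquad w=h(1+r/h)^{1/3},\qquad s_i=\frac{\xi-z_i}w.$$

Then $|w'|\le\frac13(h/w)^2$ and $\int_0^d(h/w)^4\,d\xi\le6h$. For $1\le i\le n$, put

$$F_i=\tfrac12\big[K(s_{i-1})+K(s_i)\big],\qquad A_i=K(s_{i-1})-K(s_i)>0,$$

and let $F_0=1$ and $F_{n+1}=A_0=A_{n+1}=0$.

The probability vectors $p(x_i)=F_i-F_{i+1}$ run from $\mathbf 1_x$ to $\mathbf 1_y$ as $\xi$ runs over $\mathbb R$. They solve (2.4) with $J(x_{i-1},x_i)=(F_i')_+$ and $J(x_i,x_{i-1})=(F_i')_-$. Since $p(x_i)\ge\frac12(A_i+A_{i+1})$, the Cauchy–Schwarz inequality at each vertex gives

$$L\le\gamma:=\sum_{i=1}^n\frac{(\ell_iF_i')^2}{A_i}.$$

With $\lambda_i=s_{i-1}-s_i=\ell_i/w\le h/w$, we have

$$\ell_iF_i'=\frac{\lambda_i}2\big[(1-w's_{i-1})k(s_{i-1})+(1-w's_i)k(s_i)\big].$$

By (3.1) and the bound on $w'$,

$$|\ell_iF_i'-A_i|\le C(h/w)^2\int_{s_i}^{s_{i-1}}(1+|s|)k(s)\,ds.$$

Applying Cauchy–Schwarz to each integral and summing yields

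$$E:=\sum_i\frac{(\ell_iF_i'-A_i)^2}{A_i}\le C(h/w)^4.$$

For $\xi\in[0,d]$ we have $r/w\ge(w/h)^2-1$, and so

$$1-\sum_iA_i\le2K(-r/w)\le C(h/w)^4.$$

Since $\gamma=E+2\sum_i\ell_iF_i'-\sum_iA_i$, it follows that

$$\sqrt\gamma\le\frac{1+\gamma}2\le\sum_i\ell_iF_i'+C(h/w)^4.$$

As $0\le F_i\le1$, the integral of the right side over $[0,d]$ is at most $d+Ch$.

Outside $[0,d]$ we have $w=h$ and $|\ell_iF_i'|\le eA_i$. Hence

$$\gamma\le e^2\sum_iA_i\le C\exp\big(-\operatorname{dist}(\xi,[0,d])/2h\big),$$

and this region contributes at most $Ch$ to $\int\sqrt\gamma$. Finally, the fluxes are integrable because $\sum_i\ell_i|F_i'|\le\sqrt\gamma$. ∎

**Proposition 3.2 (Upper bound).** $\mathcal D_{\mathcal G}(\rho,\eta)\le\mathrm{WFR}_{\mathcal G}(\rho,\eta)+C_0h\sqrt{|\rho|\wedge|\eta|}$.

*Proof.* Fix $x,y$ and masses $a,b\ge0$, and let $\Lambda=d_{\mathcal G}(x,y)+C_0h$. We claim that

$$\mathcal D^2_{\mathcal G}(a\mathbf 1_x,b\mathbf 1_y)\le\big|\sqrt a-\sqrt b\,e^{\mathrm i(\Lambda\wedge\pi/2)}\big|^2.\tag{3.2}$$

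If $ab=0$ or $\Lambda\ge\pi/2$, use the flow $(1-t)^2a\mathbf 1_x+t^2b\mathbf 1_y$ with $J=0$. Its action is at most $a+b$.

Otherwise, Lemma 3.1 and Proposition 2.2(1) give a source-free flow $(\bar p_\sigma,\bar J_\sigma)_{\sigma\in[0,1]}$ from $\mathbf 1_x$ to $\mathbf 1_y$ with Lagrangian at most $\Lambda^2$. As for the usual travelling Dirac [17, 24], define $m(t)$ and $\sigma(t)$ by

$$\sqrt{m(t)}\,e^{\mathrm i\Lambda\sigma(t)}=(1-t)\sqrt a+t\sqrt b\,e^{\mathrm i\Lambda}.$$

The flow $(m\bar p_\sigma,\ m\dot\sigma\bar J_\sigma,\ \dot m\bar p_\sigma)$ has Lagrangian at most

$$m\Lambda^2\dot\sigma^2+\frac{\dot m^2}{4m}=\big|\sqrt a-\sqrt b\,e^{\mathrm i\Lambda}\big|^2.$$

This proves (3.2). Now sum (3.2) over the entries of an optimal semi-coupling, use subadditivity, and apply (2.3) with $d'=d_{\mathcal G}+C_0h$. ∎

### 3.2. Averaged Hopf–Lax potentials

The lower bound must hold for all flows, including those that oscillate on the scale of the edges. The next lemma bounds the discretization error on an edge by a standard deviation. The corresponding variance will reappear with a favorable sign in the Hamilton–Jacobi equation.

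**Lemma 3.3 (Edge inequality).** *Let $f,g:\mathbb R\to\mathbb R$ be bounded and Lipschitz, let $0<\lambda\le1$, and suppose that $g(s)\le f(s+\lambda)$ for all $s$. Then*

$$\int(g-f)k\le\frac\lambda2\int(f'+g')k+\frac{\lambda^3}4\operatorname{sd}(f'),$$

*where $\operatorname{sd}$ is the standard deviation under $k$.*

*Proof.* Define

$$T(s)=\frac\lambda2\big[k(s-\lambda)+k(s)\big]-\int_{s-\lambda}^sk.$$

Then $\int T=0$, and $|T|\le\lambda^3k/4$ by (3.1). Integrate by parts, and then use the hypothesis together with $k+\frac\lambda2k'\ge0$:

$$\begin{aligned}\int(g-f)k-\frac\lambda2\int(f'+g')k&=\int g\,\big(k+\tfrac\lambda2k'\big)-\int f\,\big(k-\tfrac\lambda2k'\big)\\&\le\int f(s)\Big[\big(k+\tfrac\lambda2k'\big)(s-\lambda)-\big(k-\tfrac\lambda2k'\big)(s)\Big]ds\\&=\int fT'=-\int\Big(f'-\int f'k\Big)T.\end{aligned}$$

The last expression is at most $\frac{\lambda^3}4\operatorname{sd}(f')$. ∎

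**Proposition 3.4 (Lower bound).** $\mathrm{WFR}_{\mathcal G}(\rho,\eta)\le\mathcal D_{\mathcal G}(\rho,\eta)+35h\sqrt M$, *where $M=|\rho|+|\eta|$.*

*Proof.* Assume $M>0$ and write $\mathcal D=\mathcal D_{\mathcal G}(\rho,\eta)$. Fix $\tau\in(0,\frac14]$ and a pair $(\varphi_0,\varphi_1)$ admissible in (2.2).

*Step 1: potentials with an additional length variable.* Let $c(r)=\cos(r_+\wedge\frac\pi2)$. For $z\in\mathcal X$, $r\in\mathbb R$ and $0<t\le1$, set

$$B_z(r,t)=\frac1t\Big(1-\frac{c(r)^2}{1+t\varphi_0(z)}\Big).$$

This function is $C^1$ and nondecreasing in $r$. Using $((c^2)')^2=4c^2(1-c^2)$, direct differentiation gives

$$\partial_tB_z+\tfrac14(\partial_rB_z)^2+B_z^2=0.\tag{3.3}$$

Define

$$\Phi_t(x,u)=\min_zB_z\big(d_{\mathcal G}(z,x)+u,\,t\big),\qquad u\in\mathbb R.$$

For each $x$, this function is bounded and Lipschitz in $(u,t)\in\mathbb R\times[\tau,1]$. Wherever it is differentiable, its gradient equals that of a minimizing branch. Hence

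$$\partial_t\Phi+\tfrac14(\partial_u\Phi)^2+\Phi^2=0\quad\text{almost everywhere}.\tag{3.4}$$

For every edge $xy$, the triangle inequality and the monotonicity of $B_z$ give

$$\Phi_t(y,u)\le\Phi_t(x,u+\ell_{xy}).\tag{3.5}$$

We also need two endpoint bounds. Taking $z=x$ gives

$$\Phi_\tau(x,u)\le\frac{\varphi_0(x)}{1+\tau\varphi_0(x)}+\frac{1-c(u)^2}{\tau(1+\tau\varphi_0(x))}\le\varphi_0(x)+\frac{2u^2}\tau.\tag{3.6}$$

By (3.3), $\frac d{dt}B_z(r(t),t)\le\dot r(t)^2$ along every line, so $B_z(r,1)\le B_z(r+u,1-\tau)+u^2/\tau$. Together with the admissibility of $(\varphi_0,\varphi_1)$, this yields

$$\varphi_1(x)\le\Phi_1(x,0)\le\Phi_{1-\tau}(x,u)+\frac{u^2}\tau.\tag{3.7}$$

*Step 2: averaging.* On $I=[\tau,1-\tau]$, let

$$w(t)=h\Big(\frac{t\wedge(1-t)}\tau\Big)^{1/3}.$$

Then $w\ge h$, with equality at both ends of $I$, and

$$\int_I(h/w)^4\,dt\le6\tau,\qquad\int_I\dot w^2\,dt\le\frac{2h^2}{3\tau}.\tag{3.8}$$

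Put

$$\psi_t(x)=\int\Phi_t\big(x,w(t)s\big)\,k(s)\,ds.$$

Let $v_t(x)$ and $\sigma_t(x)$ be the mean and the standard deviation under $k$ of $V(s)=\frac12\partial_u\Phi_t(x,w(t)s)$. By (3.4), for almost every $t$,

$$\partial_t\psi=-\int(V^2+\Phi^2)k+2\dot w\int sVk\le-v^2-\sigma^2-\psi^2+2\pi|\dot w|\sigma.\tag{3.9}$$

The inequality uses Jensen's inequality for $\Phi^2$, together with $\int sk=0$ and $\int s^2k=\pi^2$.

By (3.5), Lemma 3.3 applies to $f(s)=\Phi_t(x,ws)$ and $g(s)=\Phi_t(y,ws)$ with $\lambda=\ell_{xy}/w$. Since $f'=2wV$, it gives

$$\psi_t(y)-\psi_t(x)\le\ell_{xy}\Big[v_t(x)+v_t(y)+\tfrac12(h/w)^2\sigma_t(x)\Big].\tag{3.10}$$

*Step 3: testing against a flow.* Rescale a minimizer of (2.5) affinely to $I$, so that $L_t=\mathcal D^2/(1-2\tau)^2$. From (2.4), (3.9) and (3.10),

$$\frac d{dt}\sum_x\psi p\le\sum_x\Big\{\big[2Sv-v^2p\big]+\big[\psi R-\psi^2p\big]+\big[\sigma\big((h/w)^2S+2\pi|\dot w|p\big)-\sigma^2p\big]\Big\}.$$

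For almost every $t$, vertices with $p=0$ contribute nothing. At the other vertices, maximize the three brackets over $v$, $\psi$ and $\sigma$. This gives

$$\frac d{dt}\sum_x\psi p\le\Big(1+\tfrac12(h/w)^4\Big)L_t+2\pi^2\dot w^2|p_t|.$$

Integrate over $I$, using (3.8) and $|p_t|\le4M$. At the two ends, average (3.6) and (3.7) with $u=hs$. We obtain

$$\begin{aligned}\sum_x(\varphi_1\eta-\varphi_0\rho)&\le\frac{\mathcal D^2}{1-2\tau}+\frac{3\tau\mathcal D^2}{(1-2\tau)^2}+\Big(\frac{16\pi^2}3+2\pi^2\Big)\frac{h^2M}\tau\\&\le(1+16\tau)\mathcal D^2+\frac{73h^2M}\tau.\end{aligned}$$

By (2.2), the same bound holds for $\mathrm{WFR}_{\mathcal G}^2(\rho,\eta)$.

Let $H=h\sqrt M$. If $\mathcal D\ge8H$, the choice $\tau=2H/\mathcal D$ gives $\mathrm{WFR}_{\mathcal G}^2\le(\mathcal D+35H)^2$. Otherwise, the choice $\tau=\frac14$ gives $\mathrm{WFR}_{\mathcal G}\le25H$. ∎

Propositions 3.2 and 3.4 prove Theorem 2.3.

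## 4. Markovian reconstruction of cell fates

The rates $(q,g)$ also predict where the descendants of each initial state end up. The accuracy of the action does not by itself control this prediction, so we estimate it separately.

Consider a flow from $\rho$ to $\eta$ with finite action $\mathcal A$, and suppose that $p_t(x)>0$ for all $x$ and all $t\in[0,1]$. Let $\mathbb P$ be the path measure of the chain $X_t$ with rates $q=J/p$ and initial measure $\rho$, and let $\mathbb E$ denote integration against $\mathbb P$. Give each path the mass $m_t=\exp\int_0^tg_s(X_s)\,ds$. By uniqueness for (1.1), $p_t(x)=\mathbb E[m_t;X_t=x]$. The *fate semi-coupling* of the flow is

$$a_{xy}=\mathbb P(X_0=x,X_1=y),\qquad b_{xy}=\mathbb E[m_1;\,X_0=x,X_1=y].$$

**Theorem 4.1 (Near-optimality of fates).** *With $M_*=\max_t|p_t|$,*

$$\mathrm{Cost}(a,b)^{1/2}\le\sqrt{\mathcal A}+4\sqrt h\,(M_*\mathcal A)^{1/4}.$$

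*Proof.* Again let $\delta=\frac12$. Let $N$ be the total length of the jumps of a path, and put

$$\Theta_t=\int_0^t\frac{S_s}{p_s}(X_s)\,ds,\qquad m_*=\min_tm_t,\qquad\theta=d_{\mathcal G}(X_0,X_1)\wedge\frac\pi2.$$

Take the planar curve $\sqrt{m_t}\,e^{\mathrm i\Theta_t}$, and insert a circular arc of angle $|N-\Theta_1|$ at a point of smallest radius. The resulting curve turns through a total angle of at least $N\ge\theta$. Scaling its angles down to the total $\theta$ does not increase its length. Thus

$$\big|1-\sqrt{m_1}e^{\mathrm i\theta}\big|\le\int_0^1\Big[m_t\Big(\frac{S_t^2}{p_t^2}+\frac{g_t^2}4\Big)(X_t)\Big]^{1/2}dt+\sqrt{m_*}\,|N-\Theta_1|.\tag{4.1}$$

By Cauchy–Schwarz on each event $\{X_0=x,X_1=y\}$, the $L^2(\mathbb P)$ norm of the left side is at least $\mathrm{Cost}(a,b)^{1/2}$. The norm of the integral on the right is at most $\sqrt{\mathcal A}$. For the last term, write $N-\Theta_1=\frac12(Z^++Z^-)$, where

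$$Z^+=N-\int_0^1\sum_y\frac{\ell_{X_ty}J_t(X_t,y)}{p_t(X_t)}\,dt,\qquad Z^-=N-\int_0^1\sum_y\frac{\ell_{X_ty}J_t(y,X_t)}{p_t(X_t)}\,dt.$$

The variable $Z^+$ is the terminal value of the compensated jump-length martingale $Z_t^+$. Let $\alpha_t=\min_{s\le t}\sqrt{m_s}$ and $Y_t=\int_0^t\alpha_s\,dZ_s^+$. Since $\alpha$ is positive, continuous and nonincreasing,

$$|\alpha_1Z^+|=\Big|Y_1-\alpha_1\int_0^1Y_t\,d(1/\alpha_t)\Big|\le2\sup_t|Y_t|.$$

Doob's inequality and $\alpha_t^2\le m_t$ now give

$$\mathbb E\big[m_*(Z^+)^2\big]\le16\int_0^1\sum_{x,y}\ell_{xy}^2J_t(x,y)\,dt\le16h\int_0^1\sum_xS_t(x)\,dt\le16h\sqrt{M_*\mathcal A}.\tag{4.2}$$

To treat $Z^-$, we reverse time. Let $q^{\rm out}_t(x)=\sum_yJ_t(x,y)/p_t(x)$ and $q_t^{\rm in}(x)=\sum_yJ_t(y,x)/p_t(x)$. Then $g-q^{\rm out}=\partial_t\log p-q^{\rm in}$. Under $m_1\mathbb P$, a path that visits $x_0,\dots,x_n$ with jump times $t_1<\dots<t_n$ therefore has density

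$$p_0(x_0)\prod_i\frac{J_{t_i}(x_{i-1},x_i)}{p_{t_i}(x_{i-1})}\,e^{\int(g-q^{\rm out})}=p_1(x_n)\prod_i\frac{J_{t_i}(x_{i-1},x_i)}{p_{t_i}(x_i)}\,e^{-\int q^{\rm in}}.$$

So, under $m_1\mathbb P$, the process $X_{1-t}$ is the chain of the reversed flow, and its mass process is $m_{1-t}/m_1$. The reversed flow has the same action. Applying (4.2) to it gives $\mathbb E[m_*(Z^-)^2]\le16h\sqrt{M_*\mathcal A}$. Inserting both bounds in (4.1) proves the theorem. ∎

The positivity assumption is harmless. Adding an arbitrarily small constant to every $p_t(x)$ preserves (2.4) and does not increase the action.

## 5. Multiscale consistency

**Proposition 5.1 (State aggregation).** *Let $P:\mathcal X\to\bar{\mathcal X}$ be a map between the vertex sets of two graphs $\mathcal G$ and $\bar{\mathcal G}$, both with edges of length at most $h$. Let $M=|\rho|+|\eta|$.*

1. *If $|d_{\mathcal G}(x,y)-d_{\bar{\mathcal G}}(Px,Py)|\le\kappa$ for all $x,y$, then*
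$$\big|\mathcal D_{\mathcal G}(\rho,\eta)-\mathcal D_{\bar{\mathcal G}}(P_\#\rho,P_\#\eta)\big|\le(Ch+\kappa)\sqrt M.$$
2. *If $P$ sends each edge to a vertex or to an edge that is no longer, then every flow aggregates to a flow with no greater action. In particular, $\mathcal D_{\bar{\mathcal G}}(P_\#\rho,P_\#\eta)\le\mathcal D_{\mathcal G}(\rho,\eta)$.*

*Proof.* For (1), the static problem with distances $d_{\bar{\mathcal G}}(Px,Py)$ has the same value as the coarse static problem. Indeed, as in [24], aggregating a semi-coupling does not increase its cost, and splitting a coarse one proportionally to $\rho(x)\eta(y)$ preserves its cost. On blocks of zero mass, any probability weights may be used. The claim then follows from (2.3) and from Theorem 2.3 on both graphs.

For (2), sum the masses, sources and fluxes over blocks, and discard the fluxes inside a block. The traffic of a block is at most the sum of the traffic of its states. The Cauchy–Schwarz inequality finishes the proof. ∎

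Now let $(\Omega,d)$ be a compact geodesic space. Let $\mathcal X\subset\Omega$ be finite and $\varepsilon$-dense, and let $P:\Omega\to\mathcal X$ be a measurable nearest-point map. Let $\mathcal G$ be any connected graph on $\mathcal X$ with edges of length at most $h$. We define its *resolution* as

$$e(\mathcal G)=h+\varepsilon+\max_{x,y\in\mathcal X}|d_{\mathcal G}(x,y)-d(x,y)|.$$

**Theorem 5.2 (Continuum limit).** *Let $\mu_0,\mu_1\in\mathcal M_+(\Omega)$ and $M=|\mu_0|+|\mu_1|$. Then*

$$\big|\mathcal D_{\mathcal G}(P_\#\mu_0,P_\#\mu_1)-\mathrm{WFR}_\Omega(\mu_0,\mu_1)\big|\le C\,e(\mathcal G)\sqrt M.\tag{5.1}$$

*Every optimal flow $p$ from $P_\#\mu_0$ to $P_\#\mu_1$ satisfies, for all $s,t\in[0,1]$,*

$$\big|\mathrm{WFR}_\Omega(p_s,p_t)-|t-s|\,\mathrm{WFR}_\Omega(\mu_0,\mu_1)\big|\le C\,e(\mathcal G)\sqrt M.\tag{5.2}$$

*If $e(\mathcal G_n)\to0$ and $p^n$ are optimal flows on $\mathcal G_n$, then the following hold.*

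1. *Every subsequence of $(p^n)$ has a further subsequence that converges in $\mathrm{WFR}_\Omega$, uniformly in $t$, to a constant-speed WFR geodesic from $\mu_0$ to $\mu_1$. If this geodesic is unique, the whole sequence converges.*
2. *Let $c_n>0$ satisfy $c_n|\mathcal X_n|\to0$. Then every narrow limit point of the fate semi-couplings of $p^n+c_n$ is an optimal semi-coupling of $\mu_0$ and $\mu_1$.*

*Proof.* The semi-coupling $a=b=(\mathrm{id},P)_\#\mu$ shows that $\mathrm{WFR}_\Omega(\mu,P_\#\mu)\le\varepsilon\sqrt{|\mu|}$. For measures $\rho,\eta$ on $\mathcal X$, Theorem 2.3 and (2.3) give

$$|\mathcal D_{\mathcal G}(\rho,\eta)-\mathrm{WFR}_\Omega(\rho,\eta)|\le C\,e(\mathcal G)\sqrt{|\rho|+|\eta|}.$$

These two bounds prove (5.1). Applying the second to $(p_s,p_t)$, and using Proposition 2.2 and (5.1), proves (5.2).

The measures of mass at most $4M$ form a compact set for $\mathrm{WFR}_\Omega$. We may therefore extract a subsequence that converges at all rational times. By (5.2), the limit extends to a constant-speed geodesic from $\mu_0$ to $\mu_1$, and the convergence is uniform. This proves (1).

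For (2), Theorem 4.1, (2.3) and (5.1) show that the costs of the fate semi-couplings, computed with $d$, have upper limit at most $\mathrm{WFR}_\Omega^2(\mu_0,\mu_1)$. Their prescribed marginals converge to $\mu_0$ and $\mu_1$. Lower semicontinuity of the cost gives the claim. ∎

Graphs of vanishing resolution always exist.

**Corollary 5.3 (Arbitrary sets of states).** *Let $\Delta=\operatorname{diam}\Omega$ and $\varepsilon\le\Delta$. Join $x,y\in\mathcal X$ by an edge of length $d(x,y)$ whenever $0<d(x,y)\le h$.*

1. *With $h=16\sqrt{\Delta\varepsilon}$, we have $e(\mathcal G)\le C\sqrt{\Delta\varepsilon}$.*
2. *If $\Omega$ is a convex subset of a Euclidean space and $h=16\Delta^{1/3}\varepsilon^{2/3}$, then $e(\mathcal G)\le C\Delta^{1/3}\varepsilon^{2/3}$.*

*Proof.* In both cases $h\ge16\varepsilon$ and $d_{\mathcal G}\ge d$. If $d(x,y)>h$, divide a geodesic from $x$ to $y$ into steps of length between $h/4$ and $h/2$. Move each division point to a nearest state. Each step becomes an edge and lengthens by at most $2\varepsilon$. Hence $d_{\mathcal G}\le(1+8\varepsilon/h)d$, which gives (1).

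In the Euclidean case, each new step has a component $l\ge h/8$ along $y-x$ and an orthogonal component of size at most $2\varepsilon$. Its length is therefore at most $l(1+128\varepsilon^2/h^2)$. The components $l$ sum to $d(x,y)$, which gives (2). ∎

## 6. Conclusion

A convex action in the transition and growth rates reproduces static WFR on every finite graph, up to an absolute constant times the longest edge and the square root of the mass. This order is optimal among length metrics. The action is stable under state aggregation, and its flows and cell fates have continuous WFR flows and optimal semi-couplings as their limit points. This supplies the link between discrete and continuous WFR dynamics sought in [24].

The results have some limits. The metric is in general not Riemannian, and it approximates WFR for the path metric of the graph. Recovering Euclidean distances in Corollary 5.3 therefore uses neighborhoods that are wide compared with the spacing, and we do not claim that the exponent $2/3$ is optimal. Estimate (5.2) quantifies how nearly geodesic the flows are, but gives no rate of convergence to a particular geodesic. Time discretization and numerical solvers, for which the methods of [13] are a natural starting point, remain to be studied.

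## Appendix A. Proofs

### A.1. Proof of Proposition 2.2

For (1), choose a positive continuous function $\omega$ with $\int(\sqrt L+\omega)=\Lambda$. Use $\sigma(t)=\Lambda^{-1}\int^t(\sqrt L+\omega)$ as the new time, and divide $J$ and $R$ by $\dot\sigma$. The new Lagrangian is $L/\dot\sigma^2\le\Lambda^2$. In particular, every flow from $\rho$ to $\eta$ satisfies

$$\mathcal D_{\mathcal G}(\rho,\eta)\le\int\sqrt{L_t}\,dt.\tag{A.1}$$

For (2), the flow $(1-t)^2\rho+t^2\eta$ with $J=0$ shows that $\mathcal D_{\mathcal G}^2\le4\delta^2M$. Cauchy–Schwarz gives $\big|\frac d{dt}|p_t|\big|\le\delta^{-1}\sqrt{|p_t|L_t}$. Hence a flow of action $\mathcal A$ obeys

$$\sqrt{|p_t|}\le\sqrt{|\rho|}+\sqrt{\mathcal A}/(2\delta).\tag{A.2}$$

Along a minimizing sequence, the masses are therefore bounded, and $J$ and $R$ are bounded in $L^2$. Pass to a subsequence on which $J$ and $R$ converge weakly and $p$ converges uniformly. The action is convex and, by Fatou's lemma, lower semicontinuous in $L^2$. It is thus weakly lower semicontinuous, and the limit is a minimizer.

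For a minimizer, (A.1) forces equality in $\int\sqrt L\le(\int L)^{1/2}$, so $L$ is constant. The bound $|p_t|\le4M$ follows from (A.2).

For (3), reversing time, transposing $J$ and changing the sign of $R$ preserves the action, which gives symmetry. A flow of zero action is constant. Concatenation and (A.1) give the triangle inequality. Finally, (A.1) yields $\mathcal D_{\mathcal G}(p_s,p_t)\le|t-s|\,\mathcal D_{\mathcal G}(\rho,\eta)$ along a minimizer, and the triangle inequality forces equality. ∎

### A.2. Proof of Proposition 2.4

Normalize $\delta=\frac12$, so that $h\le\frac12$, and let $xy$ be an edge. For a measure $\mu$ of mass $m$, Cauchy–Schwarz in (2.1) gives

$$\mathrm{WFR}_{\mathcal G}^2(\mathbf 1_x,\mu)\ge1+m-2\Big(\sum_z\mu(z)\cos^2\theta(x,z)\Big)^{1/2}\ge(\sqrt m-1)^2.$$

For every $z$ we have $\cos^2\theta(x,z)+\cos^2\theta(y,z)\le1+\cos^2h$. Therefore

$$\mathrm{WFR}_{\mathcal G}^2(\mathbf 1_x,\mu)+\mathrm{WFR}_{\mathcal G}^2(\mathbf 1_y,\mu)\ge2+2m-2\sqrt{2m(1+\cos^2h)}\ge\sin^2h.$$

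One of these two distances is thus at least $\sin h/\sqrt2>0.67h$.

Suppose that a length metric $D$ satisfies (2.6) with $C=1/20$. Since $\mathrm{WFR}_{\mathcal G}(\mathbf 1_x,\mathbf 1_y)\le h$, we get $D(\mathbf 1_x,\mathbf 1_y)<1.08h$. So some $\mu$ lies within $D$-distance $0.54h$ of both endpoints. Its two WFR distances are at most $h(0.54+\sqrt{1+m}/20)$. The first display then forces $m\le3$, so both distances are at most $0.64h$. This is a contradiction. ∎

### A.3. Proof of Remark 2.6

Label the vertices by their number $j$ of edges from the target. Define $\beta_0=0$ and $\beta_j=1+(1+\beta_{j-1}^2)^{1/2}$, so that $\beta_j^2-\beta_{j-1}^2=2\beta_j$.

For $T>1$, let $\psi_t(j)=-h^2\beta_j^2/(T-t)$ and $v_t(j)=h\beta_j/(T-t)$. Then $\partial_t\psi=-v^2$, and a jump from $j$ increases $\psi$ by at most $2hv_t(j)$. If $S$ denotes the outgoing traffic, it follows that

$$\frac d{dt}\sum\psi p\le\sum(2Sv-v^2p)\le\sum S^2/p.$$

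Integrating and letting $T\downarrow1$ shows that the action is at least $h^2\beta_n^2$. Since $\beta_j\le2j$, we have $\beta_j-\beta_{j-1}\ge1+\frac1{4j}$. Hence $h\beta_n\ge nh+\frac14h\log n$, while the Wasserstein distance is $nh$. ∎

## References

1. L. Chizat, G. Peyré, B. Schmitzer and F.-X. Vialard, *An interpolating distance between optimal transport and Fisher–Rao metrics*, Found. Comput. Math. 18 (2018).
2. L. Chizat, G. Peyré, B. Schmitzer and F.-X. Vialard, *Unbalanced optimal transport: dynamic and Kantorovich formulations*, J. Funct. Anal. 274 (2018).
3. S.-N. Chow, W. Huang, Y. Li and H. Zhou, *Fokker–Planck equations for a free energy functional or Markov process on a graph*, Arch. Ration. Mech. Anal. 203 (2012).
4. N. García Trillos, *Gromov–Hausdorff limit of Wasserstein spaces on point clouds*, Calc. Var. PDE 59 (2020).
5. N. Gigli and J. Maas, *Gromov–Hausdorff convergence of discrete transportation metrics*, SIAM J. Math. Anal. 45 (2013).
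6. P. Gladbach and E. Kopfer, *Stochastic homogenization of dynamical discrete optimal transport*, arXiv:2411.04157.
7. P. Gladbach, E. Kopfer and J. Maas, *Scaling limits of discrete optimal transport*, SIAM J. Math. Anal. 52 (2020).
8. P. Gladbach, E. Kopfer, J. Maas and L. Portinale, *Homogenisation of dynamical optimal transport on periodic graphs*, Calc. Var. PDE 62 (2023).
9. P. Hajłasz, *Sobolev spaces on an arbitrary metric space*, Potential Anal. 5 (1996).
10. E. Hillion and O. Johnson, *Discrete versions of the transport equation and the Shepp–Olkin conjecture*, Ann. Probab. 44 (2016).
11. S. Ishida and H. Lavenant, *Quantitative convergence of a discretization of dynamic optimal transport using the dual formulation*, Found. Comput. Math.
12. H. B. Keller, *A new difference scheme for parabolic problems*, in Numerical Solution of Partial Differential Equations II, Academic Press, 1971.
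13. M. Erbar, M. Rumpf, B. Schmitzer and S. Simon, *Computation of optimal transport on discrete metric measure spaces*, Numer. Math. 144 (2020).
14. S. Kondratyev, L. Monsaingeon and D. Vorotnikov, *A new optimal transport distance on the space of finite Radon measures*, Adv. Differential Equations 21 (2016).
15. N. V. Krylov, *On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients*, Probab. Theory Related Fields 117 (2000).
16. H. Lavenant, *Unconditional convergence for discretizations of dynamical optimal transport*, Math. Comp. 90 (2021).
17. M. Liero, A. Mielke and G. Savaré, *Optimal transport in competition with reaction: the Hellinger–Kantorovich distance and geodesic curves*, SIAM J. Math. Anal. 48 (2016).
18. M. Liero, A. Mielke and G. Savaré, *Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures*, Invent. Math. 211 (2018).
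19. T. Lyons and W. Zheng, *A crossing estimate for the canonical process on a Dirichlet space and a tightness result*, Astérisque 157–158 (1988).
20. J. Maas, *Gradient flows of the entropy for finite Markov chains*, J. Funct. Anal. 261 (2011).
21. A. Mielke, *A gradient structure for reaction–diffusion systems and for energy-drift-diffusion systems*, Nonlinearity 24 (2011).
22. K. Morris and O. Johnson, *A discrete Benamou–Brenier formulation of optimal transport on graphs*, arXiv:2601.04193.
23. J. Solomon, R. Rustamov, L. Guibas and A. Butscher, *Continuous-flow graph transportation distances*, preprint, 2016.
24. J. Ying, X. Wang, P. Zhou and L. Zhang, *Wasserstein–Fisher–Rao reconstruction of discrete space population dynamics*, arXiv:2611.33923.
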